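# The Arithmetic of Power Penalties in Stochastic Continuum-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty methods turn a constrained bandit problem into an unconstrained one, but the penalized reward is less smooth than the functions it is built from. We ask what this costs a learner who sees only noisy values of $f-\kappa\max(g,0)^p$, where $f$ and $g$ have bounded norms in a reproducing kernel Hilbert space on $[0,1]^d$. The answer depends on the arithmetic of $p$. For the squared exponential kernel, the minimax regret is $T^{1/2+o(1)}$ if and only if $p$ is irrational or an odd integer. For any other $p=a/b$ in lowest terms, it is $T^{(2a+d)/(4a+d)+o(1)}$ whenever $a$ is even or $d\le 4b-4$. In the remaining case, the same formula holds with $d$ replaced by a number between $4b-4$ and $4b$. Irrational and odd powers also preserve the optimal regret exponent of every Matérn kernel, with any fixed number of constraints.

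## 1 Introduction

In a stochastic continuum-armed bandit, a player picks points $x_1,\dots,x_T$ from a set $\mathcal X$ and observes an unknown function $F$ at these points with noise. The player's loss is

$$\mathrm{Reg}_T=\sum_{t=1}^T\Big[\max_{\mathcal X}F-F(x_t)\Big].$$

Suppose $\mathcal X=[0,1]^d$ and $F$ has bounded norm in a reproducing kernel Hilbert space (RKHS). Up to logarithms, the optimal regret is then $\sqrt T$ for the squared exponential (SE) kernel and $T^{(\nu+d)/(2\nu+d)}$ for the Matérn-$\nu$ kernel (Scarlett et al., 2017; Vakili et al., 2021).

To maximize a reward $f$ under long-term constraints $g_j\le0$, Shi and Eryilmaz (2022) pass the function

$$F(x)=f(x)-\sum_{j=1}^m\kappa_j\Lambda(g_j(x))\tag{1}$$

to an unconstrained bandit algorithm, which treats it as a black box. Their first method uses a penalty $\Lambda$ that vanishes exactly on $(-\infty,0]$, and their Assumption 3 places $F$ itself in an RKHS. This does not follow from the smoothness of $f$ and $g_j$. For the SE kernel and one constraint taking both signs, $f$ and $F$ cannot both be in the RKHS: their difference would be a nonzero analytic function vanishing on an open set.

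In this paper we put the RKHS assumption on $f$ and $g_j$ and ask how the penalty affects the best possible regret for $F$. We study the classical penalties $\Lambda(z)=(z^+)^p$, where $z^+=\max(z,0)$ and $p\ge1$. A larger $p$ makes $F$ smoother, so one might expect the regret to decrease steadily with $p$. It does not. Writing a rational $p$ as $a/b$ in lowest terms, we prove the following.

- If $p$ is rational and not an odd integer, then $f$ can cancel the penalty, exactly or nearly, outside a small ball. This gives a lower bound polynomially larger than $\sqrt T$, even for the SE kernel (Section 4).
- A one-sided interpolation inequality limits such cancellation. The peaks of $F$ are essentially no narrower than those of a function with $2a$ derivatives, or with arbitrarily many derivatives if $p$ is irrational (Section 5).
- We turn this inequality into an algorithm. For the SE kernel and one constraint, it matches the lower bound in the exponent unless $a$ is odd, $b\ge2$ and $d>4b-4$. In particular, the exponent is determined for every real $p\ge1$ when $d\le4$ (Section 6).

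### 1.1 Related Works

#### 1.1.1 Constrained Kernelized Bandits

Zhou and Ji (2022), Xu et al. (2023) and Guo et al. (2023) improved the rates of Shi and Eryilmaz (2022) to $\tilde O(\sqrt T)$ for the SE kernel. Lu and Paulson (2023) bounded a regret defined through an exact penalty. These methods observe and model $f$ and $g_j$ separately, and our lower bound does not apply to them. Our results concern learners that receive only the penalized value, such as the inner algorithm of Shi and Eryilmaz (2022).

#### 1.1.2 Bandits with Limited Smoothness

For the SE kernel, $F$ has Hölder smoothness $p$ and in general no more. The best applicable upper bound we know is $\tilde O(T^{(p+d)/(2p+d)})$, due to Liu et al. (2021); see Paquier et al. (2026) for sharp rates on Hölder classes. The best applicable lower bound we know has exponent $1/2$ (Scarlett et al., 2017). Table 1 compares the earlier upper bound with our result.

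| $p$ | $1$ | $\sqrt2$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|
| Upper bound from Liu et al. (2021) | $3/4$ | $1/\sqrt2$ | $7/10$ | $2/3$ | $5/8$ | $3/5$ |
| Minimax exponent (this paper) | $1/2$ | $1/2$ | $4/7$ | $3/5$ | $1/2$ | $5/9$ |

Table 1: Exponents of $T$ for the SE kernel with $d=2$ and $m=1$.

Foster et al. (2021, Section 6.1.4) observed that a rectified linear reward on a ball is hard to optimize, while its negative is concave and easy. A related asymmetry between peaks and dips underlies our results, although our rewards are not concave.

## 2 Preliminaries on Kernels and Definable Sets

We use the SE kernel $\exp(-|x-x'|^2/2\ell^2)$, for which we set $\nu=\infty$, and the Matérn-$\nu$ kernel with length scale $\ell$. Two standard facts follow from the Fourier formula for the RKHS norm and the Sobolev embedding theorem.

- **(K1)** For every noninteger $0<\nu'<\nu$, an RKHS ball is bounded in the Hölder space $C^{\nu'}$.
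- **(K2)** A polynomial times $e^{-s|x|^2}$, with $0<s\le1/(2\ell^2)$, has finite RKHS norm on $\mathbb R^d$. Translation and restriction do not increase this norm.

"Definable" means first-order definable, with real parameters, in the real field with exponentiation. This structure is o-minimal (Wilkie, 1996). Sets described by polynomials, real powers, maxima and medians are definable.

The first lemma goes back to Yomdin and Gromov, and in this generality to Pila and Wilkie (2006). We add dummy variables to maps of lower dimension.

**Lemma 1** (Theorem 1.3 of Bhardwaj and van den Dries, 2022). *Consider a definable family of subsets of $[-1,1]^{d+1}$ with empty interior, and let $r\ge1$. There is $N$ such that each member is the union of the images of at most $N$ $C^r$ maps on $(0,1)^d$, whose partial derivatives of order at most $r$ are bounded by $1$.*

Definable families have finite VC dimension (Laskowski, 1992), so the theorem of Vapnik and Chervonenkis (1971) gives the second lemma.

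**Lemma 2.** *For every definable family of subsets of $\mathbb R^n$ there is an odd $K$ with the following property. Every finitely supported distribution $q$ has points $\omega_1,\dots,\omega_K$ in its support, possibly repeated, such that $|K^{-1}\#\{i:\omega_i\in Z\}-q(Z)|\le1/4$ for every member $Z$.*

## 3 Problem Setup

Let $\mathcal X=[0,1]^d$, and let $F$ be given by (1) with $\Lambda(z)=(z^+)^p$ and fixed $\kappa_j>0$. The learner observes only $y_t=F(x_t)+\varepsilon_t$. This is the view of a black-box inner algorithm. It is also the view of an operator who sees only net profit after overage charges.

**Assumption 1.** *The functions $f,g_1,\dots,g_m$ have RKHS norm at most $B$. Conditionally on $x_t$ and the past, $\varepsilon_t$ is centered and $R$-subGaussian. Here $B,R>0$.*

Replacing $g_j$ by $\kappa_j^{1/p}g_j$ changes only the norm bounds, so we take $\kappa_j=1$. The learner knows $T$ and all parameters. Constants $c,C>0$ may change from line to line. They may depend on the fixed parameters, but not on $T$ or on the unknown functions.

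If $x^*$ is the best feasible point, then $f(x^*)\le\max F$, and hence

$$\sum_t[f(x^*)-f(x_t)]+\sum_{t,j}\Lambda(g_j(x_t))\le\mathrm{Reg}_T.$$

The left side is what each epoch of Shi and Eryilmaz (2022) needs to control; see their (16).

Let $\mathfrak R_T$ be the minimax value of $\mathbb E\,\mathrm{Reg}_T$ under Assumption 1, and let

$$\alpha(p)=\limsup_{T\to\infty}\frac{\log\mathfrak R_T}{\log T}.$$

We call $p$ *resonant* if it is rational and not an odd integer. For resonant $p=a/b$, define

$$(d_-,d_+)=\begin{cases}(d,\ d)&a\text{ even},\\ \big(\min(d,4b-4),\ \min(d,4b)\big)&a\text{ odd}.\end{cases}$$

## 4 Lower Bound for Resonant Powers

Take $p=2$, $g=|x-z|^2-h^2$ and $f=g^2$. Then $F$ has a peak of height $h^4$ at $z$ and vanishes outside the ball of radius $h$ around $z$. The following proposition extends this example.

**Proposition 1.** *For resonant $p=a/b$, there are monic real polynomials $P,Q$ of degrees $a,b$ such that $\Phi=P-(Q^+)^p$ satisfies $\Phi(0)>0$. As $w\to+\infty$, $\Phi(w)$ is eventually zero if $a$ is even, and is $O(w^{1-b})$ if $a$ is odd.*

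*Proof.* If $a$ is even, then $b$ is odd, and we take $P=(w-1)^a$ and $Q=(w-1)^b$. For odd $a$, see Section A of the Supplementary Material. □

For example, when $p=3/2$, the polynomials $w^3-\frac32w$ and $w^2-1$ give $\Phi(-1)=1/2$ and $\Phi(w)=O(1/w)$. A translation moves the positive value to $0$.

In general we need $P^b-Q^a$ to have very small degree. Such Davenport–Zannier pairs are described by weighted plane trees (Zannier, 1995; Pakovich and Zvonkin, 2014). Our task is to find a real pair with the right sign.

**Theorem 1.** *Let $p=a/b$ be resonant. For either kernel, every $m\ge1$ and all large $T$,*

$$\mathfrak R_T\ge c\,T\,(T\log T)^{-2a/(4a+d_-)}.$$

*Proof.* See Section B of the Supplementary Material. □

## 5 One-sided Interpolation

Our upper bounds cover the following cases.

**Assumption 2.** *Either $p$ is not resonant, in which case we set $\theta^*=1$, or $p$ is resonant and $m=1$, in which case we set $\theta^*=4a/(4a+d_+)$.*

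**Theorem 2.** *Under Assumption 2, let $0<\theta<\theta^*$. There is an integer $r$ with the following property. If $u,v_1,\dots,v_m$ have $C^r$ norm at most $M$ on the unit ball $\mathbb B\subset\mathbb R^d$, then $H=u-\sum_j(v_j^+)^p$ satisfies*

$$H(0)\le C\,\|H\|_{L^2(\mathbb B)}^{\theta},$$

*where $C$ depends only on $p,d,m,\theta,M$.*

*Proof.* See Section C of the Supplementary Material. □

The Gagliardo–Nirenberg exponent for a function with $s$ derivatives is $2s/(2s+d)$. Thus, from above, $H$ behaves as if it had at least $2a$ derivatives. To see why, suppose that $v^p$ agrees with a smooth function near a zero of $v\ge0$ of finite order. Both functions are nonnegative, so both vanish to even order, and the ratio of the two orders is $p$. This is impossible for irrational $p$. For $p=a/b$, it forces $v^p$ to vanish to order at least $2a$.

**Remark 1.** *One cannot replace $H(0)$ by $|H(0)|$. With $u=0$ and $v=h^2-|x|^2$, a two-sided inequality would require $\theta\le4p/(4p+d)$. This is smaller than $\theta^*$ unless $p$ is an even integer.*

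## 6 Learning from Penalized Observations

Two obstacles separate Theorem 2 from a regret bound. The difference between $F$ and an estimate of $F$ contains penalty terms of both signs. Also, exploration must concentrate on near-optimal points. We address both by applying Lemma 1 to the graph of the estimate over its near-optimal sets. In the resulting coordinates the estimate is smooth, so it can be absorbed into $u$.

This requires an estimate from a fixed definable family. We use a median of boundedly many hypotheses, adapting the sparse majority votes of Moran and Yehudayoff (2016) and Hanneke et al. (2021). Sampling follows the inverse gap weighting idea (Abe and Long, 1999; Foster and Rakhlin, 2020). The division into cells with local polynomial models follows Liu et al. (2021).

Fix $0<\theta<\theta^*$ and a noninteger $0<\nu'<\nu$. Divide $\mathcal X$ into $N=\lceil T^{1/(2\nu'+d)}\rceil^d$ equal cubes, and identify each with $[0,1]^d$.

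Let $\mathcal G$ consist of the functions $U-\sum_j(V_j^+)^p$, where $U,V_j$ are polynomials of degree at most $\nu'$ with coefficients bounded by a sufficiently large constant. Restricting the coefficients to multiples of $1/T$ gives a finite class $\mathcal N$ with $\log|\mathcal N|\le C\log T$. The map $z\mapsto(z^+)^p$ is locally Lipschitz, so by (K1) each cell has some $G^\circ\in\mathcal N$ with

$$\|F-G^\circ\|_\infty\le\zeta:=CN^{-\nu'/d}.\tag{2}$$

**Proposition 2.** *Under Assumption 2, there is an odd $K$ such that the class $\mathcal M$ of pointwise medians of $K$ members of $\mathcal G$ has the following properties.*

1. *For every distribution $q$ on $\mathcal N$, some $\hat F\in\mathcal M$ satisfies $(\hat F(x)-z)^2\le4\sum_Gq(G)(G(x)-z)^2$ for all $x\in[0,1]^d$ and $z\in\mathbb R$.*
2. *For every $\hat F\in\mathcal M$ and $\Delta>0$, there is a distribution $\mu_{\hat F,\Delta}$ on $A=\{\hat F\ge\max\hat F-\Delta\}$ such that*
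$$\max_A(G-\hat F)\le C\|G-\hat F\|_{L^2(\mu_{\hat F,\Delta})}^\theta\quad\text{for all }G\in\mathcal G.$$

*Neither $K$ nor $C$ depends on $T,q,\hat F$ or $\Delta$.*

*Proof.* See Section D of the Supplementary Material. □

Below, $\lambda$ is a sufficiently small constant, $C_0$ is a sufficiently large constant, and $\epsilon_S=(1/S+\zeta^2)^{\theta/2}$.

**Algorithm 1** Median Exploration in a Cell

For $t=1,\dots,S$:

1. Set $q_t(G)\propto\exp\big(-\lambda\sum_{s<t}(G(x_s)-y_s)^2\big)$ for $G\in\mathcal N$.
2. Obtain $\hat F_t$ from $q_t$ by Proposition 2.
3. Play $x_t\sim\mu_t:=\sum_{i\ge0}2^{-i-1}\mu_{\hat F_t,2^i\epsilon_S}$ and observe $y_t$.

**Algorithm 2** Cell Elimination

Start with all cells active. For $S=1,2,4,\dots$, until $T$ rounds have been played:

1. Run Algorithm 1 afresh for $S$ rounds in each active cell.
2. Discard every cell whose average observation in this run is more than $2C_0\epsilon_S\log T$ below the largest such average.

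**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $\beta=1/2$ for the SE kernel and $\beta=\nu/(2\nu+d)$ for the Matérn kernel. For every $\eta>0$, one can choose $\theta$ and $\nu'$ so that Algorithm 2 achieves*

$$\mathrm{Reg}_T=O\big(T^{1-\theta^*\beta+\eta}\big)$$

*with probability at least $1-1/T$, and hence in expectation.*

*Proof.* See Section E of the Supplementary Material. □

**Remark 2.** *The proof uses the RKHS assumption only through (K1). The penalties $\psi-1$ given by (9) and (10) of Shi and Eryilmaz (2022) have the form $\chi^+$ with $\chi$ smooth. Theorem 3 therefore applies to them, with $p=1$ and $g_j$ replaced by $\chi\circ g_j$. For fixed multipliers, their inner problem has the unconstrained regret exponent without their Assumption 3.*

### 6.1 Choice of $p$

Taking $g_j=0$, Theorem 2 of Scarlett et al. (2017) gives $\mathfrak R_T\ge cT^{1-\beta}$ for every $p$. Together with Theorems 1 and 3, this proves the following.

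**Corollary 1.** *If $p$ is irrational or an odd integer, then for every $m$ we have $\alpha(p)=1/2$ for the SE kernel and $\alpha(p)=(\nu+d)/(2\nu+d)$ for the Matérn kernel. If $p=a/b$ is resonant, then $\alpha(p)>1/2$ for every $m$. For the SE kernel with $m=1$,*

$$\frac{2a+d_-}{4a+d_-}\le\alpha(p)\le\frac{2a+d_+}{4a+d_+}.$$

*The two sides are equal if $a$ is even or $d\le4b-4$.*

For the SE kernel with $m=1$, the function $\alpha$ therefore resembles Thomae's function. Distinct rationals converging to a point have numerators tending to infinity, so $\alpha$ is discontinuous exactly at the resonant powers. The quadratic penalty is polynomially harder than both the linear and the cubic penalty.

These statements concern fixed $p$ as $T\to\infty$. The constants are not uniform in $p$, so a tiny perturbation of $p=2$ need not help at a given horizon.

### 6.2 Impact of $d$

Still for the SE kernel with $m=1$, the parity of $a$ decides what happens in high dimension. If $a$ is even, then $\alpha(p)\to1$ as $d\to\infty$. If $a$ is odd, then in every dimension

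$$\alpha(p)\le\frac{2a+4b}{4a+4b}=\frac{p+2}{2p+2}\le\frac34.$$

## 7 Conclusion

For the SE kernel, a power penalty preserves the regret exponent exactly when the power is irrational or an odd integer. With one constraint we found the exponent for the other powers too, apart from the gap between $4b-4$ and $4b$ for odd numerators in high dimension.

For resonant powers, we have not determined the exponent with several constraints or with Matérn kernels. Our algorithm establishes statistical rates, and we do not claim that it is computationally efficient.

# Supplementary Material

## A Proof of Proposition 1

Let $a$ be odd, so that $a>b\ge2$.

**A symmetric tree.** We construct a bipartite tree with $a$ black and $b$ white vertices. Its edges have positive integer weights, which sum to $b$ at each black vertex and to $a$ at each white vertex. Start with a core that is symmetric about a horizontal axis.

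- If $b$ is odd, place one black and one white vertex on the axis and join them with weight $b$. The white vertex lacks weight $a-b$.
- If $b$ is even, write $a=nb+s$ with $0<s<b$. Place a white–black–white path on the axis, with weights $s$ and $\min(s,b-s)$. Attach $n$ black leaves of weight $b$ symmetrically to each white vertex. If $n$ is odd, one leaf at each end lies on the axis. At most one vertex lacks weight; it lies on the axis and lacks $|b-2s|$.

In both cases the missing weight is even. The numbers of unused black and white vertices are $(a-1,b-1)$ or $(a-2n-1,b-2)$, which are even and nonnegative.

Take half of the unused vertices of each color, each demanding its full weight. Add the deficient vertex, if there is one, demanding half of its missing weight. The total black and white demands are equal. Lay the demands of each color end to end along the same interval, and join two vertices when their subintervals overlap, with weight equal to the overlap length. Read from left to right, each new edge brings in a new vertex, so this graph is a forest.

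Attach two copies of this forest to the core, sharing only the deficient vertex. The result is a forest with all the required weights. A component with $i$ black and $j$ white vertices satisfies $ib=ja$, so coprimality leaves only one component. Draw the two copies as mirror images.

**The polynomials.** Replace each edge by as many parallel edges as its weight, keeping the symmetry. The outer face has $2(a+b-1)$ sides, and all other faces have two sides.

We now use the standard construction of a Belyi function (Lando and Zvonkin, 2004, Chapters 1–2). Triangulate the sphere symmetrically by joining a center of each face to its corners. Map each triangle to the upper or lower half-plane according to its orientation, sending black vertices to $0$, white vertices to $\infty$ and face centers to $1$. Choose conjugate maps on mirror triangles.

Pulling back the complex structure makes this branched covering a rational function $\Psi$, and makes the reflection anticonformal. Choose a coordinate $w$ in which the reflection is complex conjugation and the center of the outer face is $\infty$. The axis becomes the real line. The local degree of $\Psi$ is $b$ at black vertices, $a$ at white vertices and $a+b-1$ at $\infty$. Hence

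$$\Psi=P^b/Q^a=1+O(w^{1-a-b}),$$

where $P,Q$ are monic real polynomials with simple roots at the black and white vertices, respectively. Taking $b$-th roots for large positive $w$ gives $P-Q^p=O(w^{1-b})$.

**The sign.** If $b$ is odd, each polynomial has one real root. Orient the coordinate so that the root of $P$ is the smaller one. Then $P>0$ at the root of $Q$. If $b$ is even, exactly one simple root of $P$ lies between the two real roots of $Q$, so $P>0$ at one of them. Translating that root of $Q$ to $0$ gives $\Phi(0)>0$. □

## B Proof of Theorem 1

Use Gaussian noise of variance $R^2$. Let $0<h\le1/2$ and let $z$ be uniform on $\mathcal X$. Write $w=|x-z|^2/h^2$ and $E=\exp(-|x-z|^2/(2p\ell^2))$, and set

$$g_1=c_0h^{2b}Q(w)E,\qquad f=c_0^ph^{2a}P(w)E^p,\qquad g_2=\dots=g_m=0.$$

As polynomials in $x-z$, both $h^{2b}Q(w)$ and $h^{2a}P(w)$ have coefficients bounded uniformly in $h$. By (K2), Assumption 1 holds for a small constant $c_0$.

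The penalized reward is $F_z=c_0^ph^{2a}\Phi(w)E^p$. Put $\epsilon=F_z(z)=c_0^p\Phi(0)h^{2a}$. Proposition 1 gives $|\Phi(w)|\le C(1+w)^{-d_-/4}$ for $w\ge0$. Since $0<d_-\le d$, integrating over $z$ gives

$$\sup_x\mathbb E_zF_z(x)^2\le\epsilon^2\omega,\qquad\omega:=Ch^{d_-}\log(1/h).\tag{3}$$

Fix an algorithm. Let $\mathbb P_z$ and $\mathbb P_0$ be the laws of its history under the rewards $F_z$ and $0$. By the chain rule and (3),

$$\mathbb E_z\mathrm{KL}(\mathbb P_0,\mathbb P_z)\le T\epsilon^2\omega/(2R^2).$$

Let $\pi_z$ be the fraction of rounds with $F_z(x_t)>\epsilon/2$. By Markov's inequality and (3), its mean under $\mathbb P_0$, averaged over $z$, is at most $4\omega$. By the Pinsker and Jensen inequalities, its mean under $\mathbb P_z$, averaged over $z$, is at most

$$4\omega+\sqrt{T\epsilon^2\omega/(4R^2)}.$$

Choose $h^{4a+d_-}=c_1/(T\log T)$ with $c_1$ small. For large $T$ the last expression is at most $1/2$, so the average regret is at least $T\epsilon/4$. □

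## C Proof of Theorem 2

We repeatedly use the equivalence of norms on polynomials of bounded degree. The first lemma is a quantitative form of the Wronskian argument for the Mason–Stothers theorem (Stothers, 1981).

**Lemma 3.** *Let $p=a/b$ with $a$ odd, and let $U,V$ be real polynomials of degree less than $r$, where $r\ge2$. Suppose that $1/2\le|V|\le2$ on the complex unit circle and that $V>0$ on $[1/2,1]$. If $\|U-V^p\|_{L^2[1/2,1]}\le\tau$ with $\tau>0$, then*

$$U(0)-(V(0)^+)^p\le C\big(\tau+\tau^{p/(p+1)}\big).$$

*Proof.* The coefficients of $U$ are $O(1+\tau)$, so we may assume that $\tau$ is small. The polynomial $D=U^b-V^a$ satisfies $|D|\le C|U-V^p|$ on $[1/2,1]$, so its coefficients are $O(\tau)$. In particular, $|U|\ge c$ on the circle. The polynomial $W=bVU'-aV'U$ satisfies

$$U^{b-1}W=VD'-aV'D.$$

Thus $|W|\le C\tau$ on the circle, and therefore in the disc.

Let $\Psi=U^b/V^a$. On the circle, $|\Psi-1|\le C\tau$. Wherever $V\ne0$ and $|\Psi|\le2$ in the disc, we have $|U|\le2|V|^p$, and so

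$$|\Psi'|=|U^{b-1}W/V^{a+1}|\le C\tau|V|^{-p-1}.\tag{4}$$

Put $\delta=(C_1\tau)^{1/(p+1)}$ with $C_1$ large; we may assume $\delta<1/2$. Let $z$ be a point of the disc with $|V(z)|\ge\delta$. Some ray from $z$ makes an angle of at least $\pi/r$ with the direction to every root of $V$. On this ray, the distance to each root is at least $\sin(\pi/r)$ times its distance from $z$. Hence $|V|\ge c|V(z)|$ on the ray.

Integrate (4) along the ray, from the circle inward. As long as $|\Psi|\le2$, we get $|\Psi-1|\le C\tau|V(z)|^{-p-1}\le C/C_1$, with $C$ independent of $C_1$. For $C_1\ge2C$, continuity shows that $|\Psi|$ never reaches $2$. Thus

$$|\Psi(z)-1|\le C\tau|V(z)|^{-p-1}\le1/2.\tag{5}$$

There are three cases.

- If $V(0)\ge\delta$, then (5) gives $U(0)\le V(0)^p\Psi(0)^{1/b}\le V(0)^p+C\tau/\delta$.
- If $V(0)\le-\delta$, then $U(0)^b=\Psi(0)V(0)^a<0$ because $a$ is odd. Hence $U(0)<0$.
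- If $|V(0)|<\delta$, consider the open set $\{|z|<1:|V(z)|<\delta\}$. On its boundary $|V|=\delta$, so $|U|\le2\delta^p$ there by (5). The maximum principle gives $|U(0)|\le2\delta^p$.

Both $\tau/\delta$ and $\delta^p$ are $O(\tau^{p/(p+1)})$. □

By the definition of $\theta^*$, it suffices to prove Theorem 2 in three cases:

- **(a)** $p$ is not resonant and $\theta<1$;
- **(b)** $p$ is resonant, $m=1$ and $\theta<4a/(4a+d)$;
- **(c)** $p$ is resonant, $m=1$, $a$ is odd and $\theta<a/(a+b)=p/(p+1)$.

Let $\sigma=\|H\|_{L^2(\mathbb B)}$. Since $H$ is bounded and continuous, we may assume that $\sigma$ is positive and small. Set

$$h=\sigma^{2/(2r+d)},\qquad n=mr^2,\qquad\tau=h^{r-nd\gamma}.$$

Take $r=2a$ in case (b) and $r$ large otherwise. Then fix $\gamma>0$ small. These choices can be made so that $\tau\le\sigma^\theta$ in cases (a) and (b), and $\tau^{p/(p+1)}\le\sigma^\theta$ in case (c).

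**Step 1: choosing a line and a scale.** By polar coordinates, some unit vector $\xi$ satisfies

$$\int_{-1}^1H(t\xi)^2|t|^{d-1}dt\le C\sigma^2.\tag{6}$$

Let $\sum_{k<r}c_{jk}t^k$ be the Taylor polynomial of $v_j(t\xi)$. Consider the $n+1$ scales $\rho=h^{1+2i\gamma}$, $0\le i\le n$. For two nonzero coefficients with the same $j$, the ratio $|c_{jk}\rho^k|/|c_{jk'}\rho^{k'}|$ lies in $(h^\gamma,h^{-\gamma})$ for at most one of these scales. There are at most $n$ such pairs, so some scale $\rho$ avoids this for all of them.

Let $U(y)$ and $V_j(y)$ be the Taylor polynomials of degree less than $r$ of $u(\rho y\xi)$ and $v_j(\rho y\xi)$. By the choice of $\rho$, one monomial dominates each $V_j$:

$$V_j=A_j\big(y^{k_j}+h^\gamma W_j\big),\qquad|A_j|\le Ch^{k_j},\tag{7}$$

where $W_j$ has coefficients in $[-1,1]$. If $V_j=0$, take $A_j=k_j=0$ and $W_j=0$.

Let $J=[-1,-\frac12]\cup[\frac12,1]$. For small $h$, the polynomial $V_j$ has the sign of $A_jy^{k_j}$ on $J$. By (6) and Taylor's theorem, $\tilde H=U-\sum_j(V_j^+)^p$ satisfies

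$$\tilde H(0)=H(0),\qquad\|\tilde H\|_{L^2(J)}\le C\rho^{-d/2}\sigma+Ch^r\le C\tau.\tag{8}$$

**Step 2: odd integers.** If $p$ is an odd integer, the polynomial $U-\sum_{j:A_j>0}V_j^p$ is at least $\tilde H$ everywhere and equals $\tilde H$ on $[1/2,1]$. By (8), its value at $0$ is at most $C\tau$, which proves the claim. Assume from now on that $p$ is not an odd integer.

**Step 3: sorting the constraints.** Divide the indices into three types.

- *Regular:* $k_j=0$ and $A_j>0$. Truncate the binomial series of $A_j^p(1+h^\gamma W_j)^p$ after $\lceil r/\gamma\rceil$ terms. This gives a polynomial of bounded degree within $Ch^r$ of $(V_j^+)^p$ on $[-1,1]$.
- *Negligible:* either $k_j$ is even and $A_j\le0$, or $k_jp\ge r$. By (7), $0\le(V_j^+)^p\le Ch^r$ on $J$.
- *Singular:* all others. Here $0<k_jp<r$ and $(V_j^+)^p=|A_j|^p(\phi_j+O(h^\gamma))$ on $J$, where $\phi_j(y)=\big((\operatorname{sgn}(A_j)y^{k_j})^+\big)^p$ is not identically zero.

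Let $Y$ be $U$ minus the polynomials obtained from the regular indices, and let $\Sigma=\sum_{j\text{ singular}}|A_j|^p$. All penalty terms are nonnegative, so $H(0)\le Y(0)+Ch^r$. Also, by (8),

$$\Big\|Y-\sum_{j\text{ singular}}|A_j|^p\phi_j\Big\|_{L^2(J)}\le C\tau+Ch^\gamma\Sigma.\tag{9}$$

Suppose that no convex combination of the singular $\phi_j$ agrees with a polynomial on $J$. Only finitely many tuples $(\phi_j)$ can occur. The convex hull of each is compact, and $Y$ lies in a fixed finite-dimensional space of polynomials. Hence the left side of (9) is at least $c\Sigma$, which also holds trivially if there are no singular indices. For small $h$ this gives $\Sigma\le C\tau$. Then (9) gives $\|Y\|_{L^2(J)}\le C\tau$, and so $H(0)\le C\tau$, as required.

**Step 4: polynomial combinations.** Suppose instead that a convex combination $\phi$ agrees with a polynomial on $J$. On $[1/2,1]$, the function $\phi(y)+\phi(-y)$ is an even polynomial. It is also a nonzero combination of the powers $y^{k_jp}$ with nonnegative coefficients. Distinct real powers are linearly independent, so some $k_jp$ is a positive even integer. Thus $p$ is rational, which excludes what remains of case (a).

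Now $m=1$ and $\phi=\phi_1$. A nonzero polynomial cannot vanish on an interval, so $k_1$ is even and $A_1>0$. Since $p=(k_1p/2)/(k_1/2)$ is a ratio of positive integers, we have $k_1p\ge2a$. In case (b) this contradicts $k_1p<r=2a$.

In case (c), apply Lemma 3 to $U/A_1^p$ and $V_1/A_1$, with error $C\tau/A_1^p$. Its hypotheses follow from (7) and (8). Since $A_1\le C$,

$$H(0)\le C\big(\tau+A_1^{p/(p+1)}\tau^{p/(p+1)}\big)\le C\sigma^\theta.\qquad\square$$

## D Proof of Proposition 2

Index $\mathcal G$ by coefficient vectors. The sets $\{G:G(x)\ge z\}$ and $\{G:G(x)\le z\}$, for all $(x,z)$, form a definable family. Take $K$ and $G_1,\dots,G_K$ from Lemma 2, and let $\hat F$ be the median of these functions.

At each $x$, at least half of the values $G_i(x)$ lie on each side of $\hat F(x)$, counting equality. Hence both $\{G:G(x)\ge\hat F(x)\}$ and $\{G:G(x)\le\hat F(x)\}$ have $q$-measure at least $1/4$. On one of these sets, $|G(x)-z|\ge|\hat F(x)-z|$. This proves the first part.

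For the second part, let $r$ be given by Theorem 2. After a fixed vertical rescaling, the graphs of $\hat F$ over $A$ form a definable family of closed subsets of $[-1,1]^{d+1}$ with empty interior. Apply Lemma 1 with $r+1$. The derivatives of order at most $r$ of each resulting map are Lipschitz. The map therefore extends to a $C^r$ map on $[0,1]^d$, still with values in the graph.

Compose each map with $y\mapsto(\sin^2\pi y_1,\dots,\sin^2\pi y_d)$. We obtain boundedly many $\mathbb Z^d$-periodic maps $\varphi_i:\mathbb R^d\to A$ whose images cover $A$, such that both $\varphi_i$ and $\hat F\circ\varphi_i$ have bounded $C^r$ norm. Let $\mu_{\hat F,\Delta}$ be the law of $\varphi_i(y)$, with $i$ uniform and $y$ uniform on $[0,1]^d$.

For $G=U-\sum_j(V_j^+)^p$, the function

$$H_i=(G-\hat F)\circ\varphi_i=(U\circ\varphi_i-\hat F\circ\varphi_i)-\sum_j\big((V_j\circ\varphi_i)^+\big)^p$$

has the form required by Theorem 2. By periodicity and the bound on the number of maps, its $L^2$ norm on any unit ball is at most $C\|G-\hat F\|_{L^2(\mu_{\hat F,\Delta})}$. Applying Theorem 2 around every point of $\mathbb R^d$ completes the proof. □

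## E Proof of Theorem 3

We first bound the cost of one run.

**Lemma 4.** *Run Algorithm 1 for $S\le T$ rounds in a cell on which $F$ has maximum $F^*$. With probability at least $1-T^{-2}$,*

$$\sum_{t=1}^S[F^*-F(x_t)]+\Big|\sum_{t=1}^S\varepsilon_t\Big|\le C_0S\epsilon_S\log T.$$

*Proof.* Write $\epsilon=\epsilon_S$. We have $S^{-1/2}\le\epsilon\le C$ and $\zeta\le C\epsilon$. Choose $\lambda\le1/(4R^2)$ so that $\lambda\|G-F\|_\infty^2\le2$ for all $G\in\mathcal G$.

*Estimation error.* We use the usual exponential weights argument. Put $D_t(G)=G(x_t)-F(x_t)$, and define

$$Z_t=\sum_{G\in\mathcal N}\exp\Big(-\lambda\sum_{s\le t}\big[D_s(G)^2-2D_s(G)\varepsilon_s\big]\Big),\qquad e_t=\sum_Gq_t(G)\|G-F\|_{L^2(\mu_t)}^2.$$

The subGaussian assumption and the inequality $\exp(-z)\le1-z/2$ on $[0,1]$ give

$$\mathbb E[Z_t/Z_{t-1}\mid\text{past}]\le\sum_Gq_t(G)\int\exp\big(-\lambda(G-F)^2/2\big)\,d\mu_t\le\exp(-\lambda e_t/4).$$

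Thus $\mathbb E[Z_S\exp(\lambda\sum_te_t/4)]\le|\mathcal N|$. Keeping only the term of $G^\circ$ from (2) gives $\mathbb E[1/Z_S]\le\exp(3\lambda S\zeta^2/2)$. By two applications of Markov's inequality, with probability at least $1-T^{-2}/2$,

$$\sum_te_t\le C(\log T+S\zeta^2).$$

Let $E_t=\|G^\circ-\hat F_t\|_{L^2(\mu_t)}^2$. The first part of Proposition 2 gives $E_t\le8e_t+2\zeta^2$. Hence, on the same event,

$$\sum_tE_t\le CS\epsilon^{2/\theta}\log T.\tag{10}$$

*Regret in one round.* Let $x^\circ$ maximize $G^\circ$, and put $\Gamma_t=G^\circ(x^\circ)-\max\hat F_t$. Suppose that $\Gamma_t>\epsilon$. Let $i\ge0$ be the least integer with $\max\hat F_t-\hat F_t(x^\circ)\le2^i\epsilon$. Then $z=G^\circ(x^\circ)-\hat F_t(x^\circ)$ is at least each of $\Gamma_t$, $2^{i-1}\epsilon$ and $\epsilon$. The second part of Proposition 2 gives

$$\Gamma_t\cdot2^{i-1}\epsilon\cdot\epsilon^{2/\theta-2}\le z^{2/\theta}\le C2^{i+1}E_t.$$

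Therefore $\Gamma_t\le\epsilon+C\epsilon^{1-2/\theta}E_t$ in every round. Moreover,

$$\int(\max\hat F_t-\hat F_t)\,d\mu_t\le\sum_{i\ge0}2^{-i-1}\min(2^i\epsilon,C)\le C\epsilon\log T.$$

Combining these bounds with (2) gives

$$F^*-\int F\,d\mu_t\le2\zeta+C\epsilon\log T+C\epsilon^{1-2/\theta}E_t+\sqrt{E_t}.$$

By (10) and the Cauchy–Schwarz inequality, the right side sums to at most $CS\epsilon\log T$.

Finally, by Azuma's inequality, both $\sum_t[\int F\,d\mu_t-F(x_t)]$ and $|\sum_t\varepsilon_t|$ are at most $C\sqrt{S\log T}\le CS\epsilon\log T$, with probability at least $1-T^{-2}/2$. □

Algorithm 2 starts at most $T$ runs, each with $S\le T$. For the analysis, let the last run finish; this can only increase the regret. With probability at least $1-1/T$, Lemma 4 holds for all runs.

Put $w_S=C_0\epsilon_S\log T$. On this event, each average observation is within $w_S$ of the maximum of $F$ on its cell. An optimal cell is therefore never discarded. Every cell that is active at a length $S\ge2$ has maximum within $4w_{S/2}\le8w_S$ of the global maximum. So each run of length $S$ costs at most $CSw_S$. The same holds for $S=1$ because $F$ is bounded.

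The runs of length $S$ occupy at most $\min(NS,2T)$ rounds. We have $\zeta^2\le CN/T$ and $\min(NS,T)\le(NS)^{\theta/2}T^{1-\theta/2}$. Summing over the powers of two $S\le T$ gives

$$\mathrm{Reg}_T\le C\log T\sum_S\min(NS,2T)\big(S^{-\theta/2}+\zeta^\theta\big)\le CT(N/T)^{\theta/2}\log^2T.$$

The right side is $O\big(T^{1-\theta\nu'/(2\nu'+d)}\log^2T\big)$. Taking $\theta$ close to $\theta^*$ and $\nu'$ close to $\nu$, or $\nu'$ large for the SE kernel, proves the theorem. □
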